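# Sharp Bounds on the Number of Actuator Rounds for Controlling a Linear System with Nonnegative Sparse Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a sparsity constraint, the actuators of a discrete-time linear system must take turns. This paper asks how many turns each actuator needs when the inputs are also nonnegative. Let $p$ be the number of positive roots of the minimal polynomial of the state-transition matrix, counted with multiplicity. For a nonnegative controllable system with a nonsingular state-transition matrix, we prove that $\max\{1,2p-2\}$ rounds through the actuators ensure controllability, provided that each turn lasts at least an explicit system-dependent dwell time. The order and timing of the turns are otherwise arbitrary. For each $p\ge2$, there is a system for which $2p-3$ rounds can fail, however long the dwell time is. Singular systems are covered under an additional condition on the last few supports. The proof rests on a sharp sign lemma for Chebyshev spaces. This lemma also lowers the number of arcs in a point selection lemma of Alon, Kaplan, Nivasch, Sharir, and Smorodinsky for convex curves in $\mathbb R^d$ from about $d^2/2$ to the optimal $2d$.

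## I. Introduction

A controllability test certifies that suitable inputs exist, but it need not say when each actuator is used. For nonnegative inputs with at most $s$ nonzero entries, Joseph [1] gave such a test. The system must be controllable with nonnegative inputs, and $s$ must be at least the nullity of the state-transition matrix. In particular, one actuator at a time is enough when this matrix is nonsingular. Here, we ask how often the actuators must then be revisited. We look for a number of rounds that guarantees controllability whatever the order of the actuators within each round.

### A. Motivation

Consider pumps or thrusters that act in one direction and share a power supply or a communication channel. Access is granted by a scheduler that does not know the desired state. The scheduler promises that every actuator gets a sufficiently long turn in each round. The controller chooses only the amplitudes.

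With signed inputs and a nonsingular state-transition matrix, one round suffices. With nonnegative inputs, it does not. Take
$$
A=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad B=\begin{bmatrix}1&-1\\1&-1\end{bmatrix}.\tag{1}
$$
This system is controllable with nonnegative inputs. However, the function $z_1+z_22^t$ can be made to change sign at any chosen time, in either direction. So, if the two actuators get one turn each, one after the other, the states reachable from the origin lie in a half-space. Longer turns do not remove this obstruction.

### B. Related work

*1) Sparse actuator schedules:* For signed inputs, sparse controllability is characterized in [2], and controlling schedules are constructed in [3]; see the survey [4]. Schedules that use each actuator once are studied in [5], and shortest controllable sequences of switched systems in [6]. In these settings, a schedule reaches a subspace, so the obstruction in (1) does not arise.

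*2) Nonnegative inputs and switching:* Spectral tests for nonnegative controllability appear in [7], [8], and sparsity is added in [1]. These tests do not count rounds. Feldbaum's classical theorem bounds the number of switches of a time-optimal input when the spectrum is real; see [9] for recent work on complex spectra. There, the controller chooses the switching times for the given states. In our problem, they are imposed.

*3) Convex curves:* The closest mathematical result is the point selection lemma of Alon et al. [10]; see also [11, Lemma 10]. It cuts a convex curve in $\mathbb R^d$ at $\lfloor d/2\rfloor(d+1)+1$ points and finds a point in the convex hull of every set that meets all the resulting arcs. Bukh, Loh, and Nivasch [12] describe the Tverberg partitions of very rapidly growing point sequences. The recent preprint [13] studies alternating partitions, which correspond to a fixed cyclic order. We have not compared our bounds with its full text, and we claim no priority for that special case.

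### C. Our contributions

We determine the worst-case number of rounds, with sufficiently long turns, as a function of $p$. It is $\max\{1,2p-2\}$, and it does not otherwise depend on the state dimension, the number of actuators, or the sparsity level. We also obtain smaller sharp counts in two cases: cyclic schedules with equal turns, and long turns when the positive eigenvalues are semisimple. Finally, we determine the exact number of arcs in the point selection lemma.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $b_i$, $B_{\mathcal S}$ | Column $i$ of $B$; the columns with indices in $\mathcal S$ |
| $\mathrm{Span}_+$ | Set of nonnegative combinations of the columns |
| $a_+$ | $\max\{a,0\}$ |
| $I<I'$ | Every point of $I$ precedes every point of $I'$ |
| $\le$ between vectors | Inequality in every entry |

## II. Controlling Schedules and Rounds

The system is
$$
x_k=Ax_{k-1}+Bu_k,\qquad u_k\ge0,
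$$
with $A\in\mathbb R^{N\times N}$ and $B\in\mathbb R^{N\times m}$. It is *nonnegative controllable* if such inputs can steer any state to any other in finite time.

A *schedule* is a sequence $(\mathcal S_1,\dots,\mathcal S_K)$ of subsets of $\{1,\dots,m\}$. It requires $u_k$ to be supported in $\mathcal S_k$, and it is *$s$-sparse* if all $|\mathcal S_k|\le s$. We call it *controlling* if
$$
\mathrm{Span}_+\begin{bmatrix}A^{K-1}B_{\mathcal S_1}&\cdots&B_{\mathcal S_K}\end{bmatrix}=\mathbb R^N.
$$
Thus, a controlling schedule serves all pairs of initial and final states. By Farkas' lemma, a schedule fails to be controlling exactly when some $z\ne0$ satisfies
$$
z^{\mathsf T}A^tb_i\le0\qquad\text{for all }0\le t<K,\ i\in\mathcal S_{K-t}.\tag{2}
$$

A *$D$-round* is an interval of time within which every actuator is scheduled at $D$ consecutive instants. We call $D$ the *dwell time*. A round may have any length, and it may contain idle instants and repeated turns.

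Factor the minimal polynomial of $A$ into monic factors as
$$
\mu(x)=x^n\mu_+(x)\mu_-(x),
$$
where all roots of $\mu_+$ are positive and $\mu_-$ has no root in $[0,\infty)$. Put $p=\deg\mu_+$.

For a nonnegative controllable system, let $\kappa$ be the least integer with
$$
\mathrm{Span}_+\begin{bmatrix}B&AB&\cdots&A^{\kappa-1}B\end{bmatrix}=\mathbb R^N.\tag{3}
$$
It exists because these cones are nested and eventually contain all coordinate vectors and their negatives. Define
$$
\delta=\sum_\lambda\left(\left\lfloor\frac{\pi}{\arg\lambda}\right\rfloor+1\right),\qquad D_0=\kappa+\delta,\tag{4}
$$
where the sum runs, with multiplicity, over the roots of $\mu_-$ with $\arg\lambda\in(0,\pi]$.

Finally, call a set $\mathcal S$ *closing* if no $z\ne0$ satisfies both $z^{\mathsf T}A=0$ and $z^{\mathsf T}B_{\mathcal S}\le0$. When $A$ is nonsingular, $n=0$ and every set is closing.

## III. Preliminaries

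We use two known results. The first is the test for nonnegative controllability.

**Theorem A** ([8], as stated in [1]). *The system is nonnegative controllable if and only if both of the following hold:*

1. *No complex left eigenvector $z$ of $A$ satisfies $z^{\mathsf T}B=0$.*
2. *No real left eigenvector $z$ with eigenvalue $\lambda\ge0$ satisfies $z^{\mathsf T}B\le0$.*

A $(d+1)$-dimensional space $V$ of continuous real functions on an interval is a *Chebyshev space* if each nonzero member has at most $d$ zeros. A function $f$ *weakly alternates* on $t_0<\dots<t_{d+1}$ if the numbers $(-1)^jf(t_j)$ are all nonnegative or all nonpositive.

**Theorem B** ([14, Ch. I]).

1. *In a Chebyshev space of dimension $d+1$, arbitrary values at $d+1$ distinct points are taken by exactly one member.*
2. *A member that weakly alternates on $d+2$ points is zero.*
3. *For distinct $\lambda_l>0$ and positive integers $p_l$, the functions $t^j\lambda_l^t$, $0\le j<p_l$, span a Chebyshev space of dimension $\sum_lp_l$ on $\mathbb R$.*

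We also use that a finite family positively spanning a vector space has a linear dependence with all coefficients positive. To see this, write the negative of its sum as a nonnegative combination of its members.

## IV. Sufficient and Necessary Numbers of Rounds

The main result is the following.

**Theorem 1.** *Let $(A,B)$ be nonnegative controllable. A schedule of length $K$ is controlling if the following conditions hold:*

1. *Its first $K-n$ instants contain $\max\{1,2p-2\}$ disjoint $D_0$-rounds.*
2. *Its last $n$ sets are closing.*

*Proof:* See Appendix I.

The count in Condition 1 cannot be lowered.

**Theorem 2.** *Let $p\ge2$.*

1. *There is a nonnegative controllable system with minimal polynomial $(x-1)^p$ such that, for every $D$, some $1$-sparse schedule with $2p-3$ disjoint $D$-rounds is not controlling.*
2. *For every nonsingular $A$ with $\deg\mu_+=p$, there is a nonnegative controllable system $(A,B)$ such that, for every $D$, some $1$-sparse schedule with $p-1$ disjoint $D$-rounds is not controlling.*

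*Proof:* See Appendix III.

We note some consequences.

- The three parts of the spectrum have different roles. The positive eigenvalues set the number of rounds. The other nonzero eigenvalues affect only the dwell time, and the zero eigenvalue constrains the last $n$ supports.
- A dwell time is needed in general. For $A=-1$ and $B=1$, a schedule that is active at every second instant has arbitrarily many $1$-rounds, but it is not controlling.
- If all eigenvalues are positive and $Bw=0$ for some $w$ with positive entries, Theorem 1 holds with $1$ in place of $D_0$ (see Appendix I). This covers actuators that come in opposing pairs.
- The proof of Lemma 2 in the arXiv version of [1] uses a single round with long turns. Example (1) shows that such a schedule can always fail. The gap is that the auxiliary matrix $B^*$ in that proof depends on the length of the turns. The statement of the lemma is correct, since it follows from Theorem 1 with $n=0$.

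Theorem 1 also tells us when one sparse schedule can serve all states.

**Corollary 1.** *Let $s\ge1$ and $\nu=N-\operatorname{Rank}A$. An $s$-sparse controlling schedule exists if and only if the system is nonnegative controllable and has a closing set of size at most $s$. For a nonnegative controllable system with $\nu\ge1$, the smallest closing set has between $\nu+1$ and $2\nu$ elements.*

*Proof:* See Appendix V.

Hence, at the threshold $s=\nu\ge1$ of [1], the supports over a fixed horizon must depend on the states.

### A. When fewer rounds suffice

The factor of two in Theorem 1 disappears in two situations.

**Theorem 3.** *Let $(A,B)$ be nonnegative controllable, and consider schedules whose last $n$ sets are closing.*

1. *Let $\mathcal G_1,\dots,\mathcal G_q$, $q\ge2$, cover the actuators. Suppose that the first $K-n$ instants consist of turns of a common length $D\ge D_0$, assigned cyclically to $\mathcal G_1,\dots,\mathcal G_q$. If there are at least $\max\{p,1\}(q-1)+1$ turns, the schedule is controlling.*
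2. *If $\mu_+$ has simple roots, there is a $D_1=D_1(A,B)$ such that $\max\{p,1\}$ disjoint $D_1$-rounds in the first $K-n$ instants make the schedule controlling.*

*Moreover, for all $p\ge1$ and $q\ge2$, there is a nonnegative controllable system with $N=\deg\mu_+=p$ and $m=q$ for which $p(q-1)$ turns, assigned cyclically to $\{1\},\dots,\{q\}$, are not controlling for any choice of their lengths.*

*Proof:* See Appendix IV.

For nonsingular $A$ and $s<m$, Part 1 with $q=\lceil m/s\rceil$ gives an explicit $s$-sparse controlling schedule, with no search over supports. The count in Part 2 is optimal by Part 2 of Theorem 2. Our value of $D_1$ grows without bound as two positive eigenvalues approach each other.

### B. Comparison with point selection on convex curves

A continuous curve $\gamma$ in $\mathbb R^d$, parametrized by an interval, is *convex* if every hyperplane contains $\gamma(t)$ for at most $d$ values of $t$. Given parameters $\tau_0<\dots<\tau_R$, a *transversal* is a finite subset of $[\tau_0,\tau_R]$ that meets every $[\tau_{r-1},\tau_r]$. The arcs correspond to rounds, and a transversal corresponds to the activation times of one actuator.

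**Corollary 2.** *Let $d,R\ge1$. For every convex curve $\gamma$ in $\mathbb R^d$ and all parameters $\tau_0<\dots<\tau_R$, the sets $\operatorname{conv}\gamma(\mathcal T)$, over all transversals $\mathcal T$, have a common point if and only if $R\ge2d$.*

*Proof:* See Appendix V.

The lemma of [10] uses $(d^2+d+2)/2$ arcs for even $d$ and $(d^2+3)/2$ arcs for odd $d$. Corollary 2 improves this for every $d\ge4$.

## V. Conclusions

For a nonnegative controllable system, $\max\{1,2p-2\}$ rounds with sufficiently long turns ensure controllability, subject to a terminal condition when $A$ is singular. This count is exact in the worst case. Two questions remain open: the exact number of rounds for a given pair $(A,B)$, and the smallest dwell time for which Theorem 1 holds. The results also give no bound on the input energy.

## Appendix I: Proof of Theorem 1

The proof uses two lemmas. The first is the main step.

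**Lemma 1.** *Let $V$ be a Chebyshev space of dimension $d+1\ge2$, and let $I_1<\dots<I_{2d}$ be compact intervals in its domain, possibly single points. Suppose that $f_1,\dots,f_M\in V$ sum to zero and that each $f_i$ is nonpositive somewhere in each $I_r$. Then, all $f_i$ are zero.*

*Proof:* See Appendix II.

The second is a form of a classical observation of Poincaré.

**Lemma 2.** *The polynomial $\mu_-$ divides a polynomial $g$ of degree $\delta$ whose coefficients $g_0,\dots,g_\delta$ are all positive.*

*Proof:* Let $\lambda$ be a root with $\theta=\arg\lambda\in(0,\pi)$, and put $k=\lfloor\pi/\theta\rfloor+1$. Since $\pi<k\theta<2\pi$, all angular gaps between $1,\lambda,\dots,\lambda^k$ are less than $\pi$. These vectors therefore positively span the plane. A positive dependence among them gives a polynomial of degree $k$ with positive coefficients that vanishes at $\lambda$ and $\bar\lambda$. For a negative root $\lambda$, use $(x-\lambda)(x+1)$. Multiply these polynomials over the roots in (4), taking $g=1$ if there are none. ∎

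Suppose that the schedule satisfies both conditions of Theorem 1 and that some $z\ne0$ satisfies (2). We reach a contradiction in four steps.

*Step 1: Removing the zero eigenvalue.* Put $v^{\mathsf T}=z^{\mathsf T}A^n$. If $v=0$, let $t<n$ be the largest integer with $z^{\mathsf T}A^t\ne0$. This row vector annihilates $A$, so (2) contradicts the fact that $\mathcal S_{K-t}$ is closing. Hence, $v\ne0$. Also, $v^{\mathsf T}\mu_+(A)\mu_-(A)=0$.

*Step 2: Isolating the positive eigenvalues.* For integers $t\ge0$, define
$$
F_i(t)=v^{\mathsf T}A^tb_i,\qquad y^{\mathsf T}=v^{\mathsf T}g(A),
$$
$$
h_i(t)=y^{\mathsf T}A^tb_i=\sum_{j=0}^{\delta}g_jF_i(t+j).\tag{5}
$$
By Lemma 2, $y^{\mathsf T}\mu_+(A)=0$.

In the reversed time $t=K-n-k$, the rounds occupy disjoint intervals $I_1<I_2<\cdots$ of $[0,\infty)$. By (2), each $I_r$ contains $D_0$ consecutive integers on which $F_i\le0$. Let $\tau_{ir}$ be the first of them. Then, (5) gives
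$$
h_i(\tau_{ir}+k)\le0,\qquad0\le k<\kappa.\tag{6}
$$

*Step 3: Showing that $y=0$.* If $p=0$, then $\mu_+=1$ and $y=0$. Let $p\ge1$. Each $h_i$ satisfies the recurrence with characteristic polynomial $\mu_+$. So, it extends to a member of the corresponding $p$-dimensional Chebyshev space $V$ in Part 3 of Theorem B. This space is invariant under translation.

By (3), there are $w_{ik}>0$ with
$$
\sum_{i=1}^m\sum_{k=0}^{\kappa-1}w_{ik}A^kb_i=0.
$$
Put $f_{ik}(t)=w_{ik}h_i(t+k)\in V$. The sum of these functions vanishes at all nonnegative integers, so it is zero. By (6), each $f_{ik}$ is nonpositive somewhere in each $I_r$.

If $p\ge2$, Lemma 1 with $d=p-1$ shows that all $f_{ik}$ vanish. If $p=1$, they are nonpositive multiples of a single function $\lambda^t$ with sum zero, so they again vanish. Thus, $y^{\mathsf T}A^kb_i=0$ for all $i$ and all $k<\kappa$, and (3) gives $y=0$.

*Step 4: Showing that $v=0$.* Now, $\sum_jg_jF_i(t+j)=0$ for all $t\ge0$. At $t=\tau_{i1}$, every term is nonpositive, so $F_i$ vanishes at $\delta+1$ consecutive integers. Since $g_0,g_\delta>0$, the recurrence can be run in both directions, and $F_i(t)=0$ for all $t\ge0$. By (3), $v=0$, which contradicts Step 1. ∎

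If all eigenvalues are positive, then $g=1$. If also $Bw=0$ with all $w_i>0$, Step 3 applies to the functions $w_ih_i$ and needs only one instant per actuator in each round. It gives $h_i\equiv0$ for all $i$, so $v=y=0$. This proves the third observation after Theorem 2.

## Appendix II: Proof of Lemma 1

The argument compares each $f_i$ with an alternating function. This device is patterned on the classical proof of M. Riesz's lemma on the distance between a maximum and a zero of a trigonometric polynomial [15]. Here, the resulting inequalities are summed over $i$ and then telescope.

Choose $a_k$ strictly between $I_{2k-1}$ and $I_{2k}$, for $1\le k\le d$. Put $c_0=\min I_1$ and $c_k=\max I_{2k}$. Then,
$$
c_0<a_1<c_1<\dots<a_d<c_d,
$$
with $I_{2k-1}\subseteq[c_{k-1},a_k)$ and $I_{2k}\subseteq(a_k,c_k]$.

By Theorem B, the members of $V$ that vanish at $a_1,\dots,a_d$ are the multiples of one nonzero function $\psi$, which has no other zero. The values $\psi(c_{k-1})$ and $\psi(c_k)$ have opposite signs. Otherwise, $\psi$ would weakly alternate on the $d+2$ points formed by $c_{k-1}$, $c_k$, and the $a_l$. Choose the sign of $\psi$ so that $(-1)^k\psi(c_k)>0$ for all $k$.

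For $1\le k\le d$ and $h\in V$, define
$$
\Delta_k(h)=\frac{h(c_{k-1})}{|\psi(c_{k-1})|}+\frac{h(c_k)}{|\psi(c_k)|}.\tag{7}
$$
Since $\Delta_k(\psi)=0$, this linear functional depends only on $h(a_1),\dots,h(a_d)$.

**Claim.** *Fix $k$, and put $\sigma_l=(-1)^{l-k}$. Let $f\in V$ be nonpositive at some $\alpha\in[c_{k-1},a_k)$ and at some $\beta\in(a_k,c_k]$. If $h\in V$ satisfies*
$$
\sigma_lh(a_l)=\big(\sigma_lf(a_l)\big)_+,\qquad1\le l\le d,\tag{8}
$$
*then $\Delta_k(h)\le0$.*

*Proof of the claim:* Suppose that $\Delta_k(h)>0$. Adding a multiple of $\psi$ to $h$ preserves (8) and changes the two terms in (7) by opposite amounts. So, we may assume that $h(c_{k-1})>0$ and $h(c_k)>0$.

We first show that $h(\alpha)>0$. This is clear if $\alpha=c_{k-1}$. Otherwise, $h(\alpha)\le0$ would make the nonzero function $h$ weakly alternate on
$$
a_1,\dots,a_{k-1},\ c_{k-1},\ \alpha,\ a_k,\dots,a_d,
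$$
contrary to Theorem B. In the same way, $h(\beta)>0$, using the points $a_1,\dots,a_k,\beta,c_k,a_{k+1},\dots,a_d$.

Put $\varphi=h-f$ if $f(a_k)\ge0$, and $\varphi=h$ if $f(a_k)<0$. In both cases,
$$
\varphi(\alpha)>0,\qquad\varphi(a_k)=0,\qquad\varphi(\beta)>0,
$$
and (8) gives $\sigma_l\varphi(a_l)\ge0$ for $l\ne k$. Therefore, the nonzero function $\varphi$ weakly alternates on
$$
a_1,\dots,a_{k-1},\ \alpha,\ a_k,\ \beta,\ a_{k+1},\dots,a_d.
$$
This contradicts Theorem B and proves the claim.

We now use $\sum_if_i=0$. It allows us to define
$$
W_l=\sum_i\big(f_i(a_l)\big)_+=\sum_i\big(-f_i(a_l)\big)_+\ge0.
$$
Let $T\in V$ be the function with $T(c_0)=0$ and $T(a_l)=(-1)^lW_l$ for $1\le l\le d$.

Fix $k$. For each $i$, choose a function satisfying (8) with $f=f_i$. The claim applies to each of these functions. Their sum takes the value $\sigma_lW_l=(-1)^kT(a_l)$ at every $a_l$. Hence,
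$$
0\ge(-1)^k\Delta_k(T)=\frac{T(c_k)}{\psi(c_k)}-\frac{T(c_{k-1})}{\psi(c_{k-1})}.
$$
Summing over $k$ yields $T(c_d)/\psi(c_d)\le0$, that is, $(-1)^{d+1}T(c_d)\ge0$. Thus, $T$ weakly alternates on $c_0,a_1,\dots,a_d,c_d$, and so $T=0$.

It follows that all $W_l$ are zero, so each $f_i$ vanishes at $a_1,\dots,a_d$. It is also nonpositive at some $\alpha\in I_1$ and some $\beta\in I_2$. Therefore, it weakly alternates on $\alpha,a_1,\beta,a_2,\dots,a_d$, and it is zero. ∎

## Appendix III: Proof of Theorem 2

We first show that Lemma 1 fails with one interval fewer.

**Lemma 3.** *Let $V$ be a Chebyshev space of dimension $d+1\ge2$ that contains the constants, and let $\tau_0<\dots<\tau_{2d-1}$ lie in its domain. There are $d+1$ members of $V$ with sum zero, each of which is negative at an endpoint of every $[\tau_{r-1},\tau_r]$, $1\le r\le2d-1$.*

*Proof:* For $0\le j\le d$, let
$$
\mathcal T_j=\{\tau_{2l+1}:0\le l<j\}\cup\{\tau_{2l}:j\le l<d\}.
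$$
This set has $d$ points and contains an endpoint of each of the $2d-1$ intervals. Choose a nonzero $\phi_j\in V$ that vanishes on $\mathcal T_j$. It has no other zero.

For $0\le l<d$, we have $\phi_l(\tau_{2l+1})\ne0$, whereas $\phi_j(\tau_{2l+1})=0$ for $j>l$. Evaluating a linear dependence successively at $\tau_1,\tau_3,\dots,\tau_{2d-1}$ shows that its first $d$ coefficients vanish. The last one vanishes because $\phi_d\ne0$. So, $\phi_0,\dots,\phi_d$ form a basis of $V$.

Write $1=\sum_j\zeta_j\phi_j$. The functions $\zeta_j\phi_j-1/(d+1)$ sum to zero, and the one with index $j$ is negative on $\mathcal T_j$. ∎

*Part 1.* Put $d=p-1$. Let $J$ be the $p\times p$ Jordan block with eigenvalue $1$, and let $e$ be a cyclic vector of $J$. Take $A=\operatorname{diag}(J,\dots,J)$ with $d$ blocks. For $i\le d$, let $b_i$ equal $e$ in block $i$ and zero elsewhere, and put $b_p=-\sum_{i\le d}b_i$. The pair is controllable with signed inputs. Each $-b_i$ is the sum of the other columns, so the pair is nonnegative controllable.

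The map $w\mapsto(t\mapsto w^{\mathsf T}J^te)$ is a bijection from $\mathbb R^p$ to the polynomials of degree at most $d$. Hence, any $p$ such polynomials with sum zero can be written as $z^{\mathsf T}A^tb_i$, $1\le i\le p$, for one vector $z$.

Apply Lemma 3 to this polynomial space with $\tau_r=r$, and call the resulting polynomials $f_1,\dots,f_p$. By continuity, there are pairwise disjoint nonempty open intervals $U_{ir}\subset(r-1,r)$ with $f_i<0$ on $U_{ir}$, for $1\le r\le2d-1$.

Given $D$, choose an integer $L$ so large that each dilated interval $LU_{ir}$ contains $D$ consecutive integers. Put $K=(2d-1)L$, and set $\mathcal S_{K-t}=\{i\}$ for the integers $t\in LU_{ir}$. At every other $t\in\{0,\dots,K-1\}$, schedule one actuator $i$ with $f_i(t/L)\le0$. It exists because the $f_i$ sum to zero.

This schedule has $2d-1=2p-3$ disjoint $D$-rounds. The nonzero vector $z$ with $z^{\mathsf T}A^tb_i=f_i(t/L)$ satisfies (2), so the schedule is not controlling.

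*Part 2.* The rational canonical form gives an $A$-invariant decomposition $\mathbb R^N=\mathcal Z\oplus\mathcal Z'$, where $\mathcal Z$ is the cyclic subspace of a vector $b$ with minimal polynomial $\mu$. Take $B=[\,b\ \ {-b}\ \ C\ \ {-C}\,]$, where the columns of $C$ form a basis of $\mathcal Z'$. This pair is nonnegative controllable.

Use $p-1$ rounds. In each, give every actuator one turn of length $D$, and reverse the order from one round to the next. Suppose that this schedule is controlling. Then, its vectors $A^tb_i$ have a dependence with all coefficients positive.

Projecting this dependence onto $\mathcal Z$ along $\mathcal Z'$ gives $P(A)b=0$ for a nonzero polynomial $P$. The coefficients of $P$ are positive during the turns of $b$, negative during those of $-b$, and zero otherwise. They change sign once within each round and never between rounds. By Descartes' rule of signs, $P$ has at most $p-1$ positive roots, counted with multiplicity. However, $\mu$ divides $P$ and has $p$ such roots, which is a contradiction. ∎

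## Appendix IV: Proof of Theorem 3

For both sufficiency statements, suppose that $z\ne0$ satisfies (2). Every actuator has a turn of length at least $D_0$, so Steps 1, 2, and 4 of Appendix I apply. It remains to prove that $y=0$, and we may assume that $p\ge1$. Let $\lambda_1,\dots,\lambda_p$ be the roots of $\mu_+$, with multiplicity.

*Part 1.* In reversed time, the turns are the intervals $[jD,(j+1)D-1]$. For each actuator $i$, there is a residue $r(i)$ modulo $q$ such that
$$
h_i(jD+k)\le0\tag{9}
$$
whenever $0\le k<\kappa$, $0\le j\le p(q-1)$, and $j\equiv r(i)$. Put $\xi_l=\lambda_l^D$, and define
$$
\chi(x)=\prod_{l=1}^p(x-\xi_l),\qquad
Q(x)=\prod_{l=1}^p\frac{x^q-\xi_l^q}{x-\xi_l}=\sum_{j=0}^{p(q-1)}Q_jx^j.
$$
Up to normalization, $Q$ is the refinement mask of an exponential B-spline, and the next identity is the standard reproduction property of such masks; compare [16]. All $Q_j$ are positive. Also, $y^{\mathsf T}\chi(A^D)=0$, because $\mu_+(x)$ divides $\chi(x^D)$.

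If $\omega^q=1$ and $\omega\ne1$, the $l$th factor of $Q(\omega x)$ vanishes at $\xi_l$. So, $\chi$ divides $Q(\omega x)$. For every residue $r$, it follows that
$$
q\sum_{j\equiv r}Q_jx^j=\sum_{\omega^q=1}\omega^{-r}Q(\omega x)\equiv Q(x)\pmod{\chi}.
$$
Together with (9), this gives
$$
y^{\mathsf T}Q(A^D)A^kb_i=q\sum_{j\equiv r(i)}Q_jh_i(jD+k)\le0
$$
for all $i$ and all $k<\kappa$. By (3), $y^{\mathsf T}Q(A^D)=0$. The polynomial $Q(x^D)$ has no positive root, so it is coprime to $\mu_+$. Since $y^{\mathsf T}\mu_+(A)=0$, we get $y=0$.

*Part 2.* Theorem 1 covers $p\le1$, so let $p\ge2$. Write $y=\sum_ly_l$ with $y_l^{\mathsf T}A=\lambda_ly_l^{\mathsf T}$. By Theorem A and compactness, there is an $\epsilon>0$ such that
$$
\max_iw^{\mathsf T}b_i\ge\epsilon\|w\|
$$
for every real left eigenvector $w$ with a positive eigenvalue. Let $\rho>1$ be the smallest ratio $\lambda_j/\lambda_l$ that exceeds one. Choose an integer $L\ge1$ with $p\rho^{-L}\max_i\|b_i\|<\epsilon$, and put
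$$
D_1=\max\{D_0,\ \delta+2L+1\}.
$$
By (5), each $h_i$ is nonpositive at $2L+1$ consecutive integers in each of $I_1,\dots,I_p$.

Suppose that $y\ne0$. The function $\log\max_l(\|y_l\|\lambda_l^t)$ is a maximum of at most $p$ affine functions of $t$, so it has at most $p-1$ breakpoints. Hence, one index $l$ attains the maximum throughout some $I_r$.

Choose $i$ with $y_l^{\mathsf T}b_i\ge\epsilon\|y_l\|$, and let $t$ be the middle one of its $2L+1$ integers in $I_r$. Comparing the terms at $t+L$ if $\lambda_j>\lambda_l$, and at $t-L$ if $\lambda_j<\lambda_l$, gives
$$
\|y_j\|\lambda_j^t\le\rho^{-L}\|y_l\|\lambda_l^t,\qquad j\ne l.
$$
Therefore, $h_i(t)\ge\|y_l\|\lambda_l^t\,(\epsilon-p\rho^{-L}\|b_i\|)>0$, which is a contradiction.

*The lower bound.* We use widely separated scales, as in the stretched diagonal of [12]. In reversed time, divide the $p(q-1)$ turns into $p$ consecutive batches of $q-1$ turns. Batch $l$ omits exactly one actuator $i(l)$, which does not depend on the lengths of the turns.

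Take $A=\operatorname{diag}(9,9^2,\dots,9^p)$. Let $B_{li}=1$ if $i=i(l)$, and $B_{li}=-1$ otherwise. Each row of $B$ has both signs, so the system is nonnegative controllable by Theorem A.

Let $\theta_l$ be the half-integer that separates batches $l$ and $l+1$. Define $z_1=1$, $z_{l+1}=9^{-\theta_l}z_l$, and $\eta_l(t)=z_l9^{lt}$. Then, $\eta_{l+1}(t)/\eta_l(t)=9^{t-\theta_l}$. For an integer $t$ in batch $l$, this gives $\eta_j(t)\le3^{-|j-l|}\eta_l(t)$ for all $j$. The actuator $i$ scheduled at $t$ has $B_{li}=-1$, so
$$
z^{\mathsf T}A^tb_i\le-\eta_l(t)+\sum_{j\ne l}\eta_j(t)<0.
$$
Thus, (2) holds, and the schedule is not controlling. ∎

## Appendix V: Proofs of the Corollaries

*Corollary 1.* A controlling schedule implies nonnegative controllability. Its last set is closing, because any $z$ with $z^{\mathsf T}A=0$ and $z^{\mathsf T}B_{\mathcal S_K}\le0$ satisfies (2). For the converse, form the rounds of Theorem 1 with one actuator at a time, and then repeat a closing set $n$ times.

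Let the columns of $Z$ form a basis of the null space of $A^{\mathsf T}$. A set $\mathcal S$ is closing exactly when the columns of $Z^{\mathsf T}B_{\mathcal S}$ positively span $\mathbb R^\nu$. By Theorem A, the set of all actuators is closing. Every inclusion-minimal positive spanning set of $\mathbb R^\nu$ has between $\nu+1$ and $2\nu$ elements [17], which gives the bounds. ∎

*Corollary 2.* The functions $\ell\circ\gamma$, with $\ell$ affine, form a Chebyshev space of dimension $d+1$ that contains the constants. Moreover, $\ell\circ\gamma$ determines $\ell$.

Let $R\ge2d$, and suppose that there is no common point. By compactness, finitely many of the hulls $H_i=\operatorname{conv}\gamma(\mathcal T_i)$, $1\le i\le M$, have empty intersection. Strictly separate the compact convex set $H_1\times\dots\times H_M$ from the diagonal subspace of $(\mathbb R^d)^M$. This gives vectors $w_i$ with
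$$
\sum_iw_i=0,\qquad\sum_iE_i<0,\qquad\text{where }E_i=\max_{x\in H_i}w_i^{\mathsf T}x.
$$
The functions
$$
f_i(t)=w_i^{\mathsf T}\gamma(t)-E_i+\frac1M\sum_jE_j
$$
sum to zero, and $f_i<0$ on $\mathcal T_i$. By continuity, each $f_i$ is negative at some point of each open interval $(\tau_{r-1},\tau_r)$. For $r\le2d$, enclose these $M$ points in a compact interval $I_r\subset(\tau_{r-1},\tau_r)$. Lemma 1 then forces all $f_i$ to vanish, which is a contradiction.

If $R=2d-1$, Lemma 3 gives $d+1$ affine functions with sum zero, each negative on the hull of some transversal. These hulls have no common point. If $R<2d-1$, subdivide the intervals until there are $2d-1$ of them. Every transversal of the subdivision is a transversal of the original intervals, so again there is no common point. ∎
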